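# CAVE: Root-$n$ Vertex Hunting and the Noise Laws That Allow It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vertex hunting asks for the $K$ vertices of a simplex when $n$ of its points are observed with noise. Jin, Ke and Luo conjectured that independent noise permits an error of $O(1/\sqrt n)$, and Chen, Ke and Zhang confirmed this for Dirichlet weights and Gaussian noise. We drop the model for the weights. Each vertex carries a positive fraction of the points, and the other points are arbitrary apart from a gap around the vertices. For a known noise law with characteristic function $\varphi$, the answer is governed by the integral $\int\log|\varphi(\omega)|(1+\omega^2)^{-1}d\omega$ of prediction theory. If it converges in every direction, an explicit filter attains the root-$n$ rate at every noise level and every gap, even with $\sqrt n$ adversarial outliers. For noise with independent coordinates, under mild conditions, convergence is also necessary for this guarantee. The conjectured rate therefore holds for all bounded noise and for Laplace noise, and it fails for Gaussian, logistic and Student noise. When $\varphi$ decays regularly, we also determine the exact minimax exponent.

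*Key words and phrases:* Deconvolution, logarithmic integral, minimax rate, mixed membership estimation, outer function, prediction theory, robust estimation.

## 1. Introduction

Let $V_1,\dots,V_K\in\mathbb R^r$ be the vertices of a simplex $\mathcal S$, and consider the model

$$X_i=X_i^*+Z_i,\qquad X_i^*=\sum_{k=1}^K\pi_i(k)V_k,\qquad 1\le i\le n. \tag{1.1}$$

The $\pi_i$ are unknown, non-random probability vectors, and the $Z_i$ are i.i.d. Node $i$ is *pure* for vertex $k$ if $\pi_i(k)=1$, and *mixed* if it is pure for no vertex. Vertex hunting (VH) is the task of recovering $V=(V_1,\dots,V_K)$. The loss is $D(\hat V,V)=\min_\tau\max_k\|\hat V_k-V_{\tau(k)}\|$, where $\tau$ ranges over permutations.

VH is a basic step in hyperspectral unmixing (Bioucas-Dias et al., 2012), topic modeling (Ke and Wang, 2022) and network analysis (Jin et al., 2023). The classical guarantees for algorithms such as successive projection (Araújo et al., 2001) scale with $\max_i\|Z_i\|$. For Gaussian noise of level $\sigma$ and a positive fraction of pure nodes, Jin et al. (2024) lowered this to order $\sigma\sqrt{\log\log n}$. Neither bound tends to zero at a fixed noise level.

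Jin et al. (2023) averaged the data by $k$-means before searching for vertices. As reported by Chen, Ke and Zhang (preprint), they conjectured that an error of $O(1/\sqrt n)$ is achievable when the noise is independent. The VALISE estimator of Chen, Ke and Zhang attains this rate when the weights are Dirichlet and the noise is Gaussian. That model is parametric. The setting in which the conjecture arose has many pure nodes, a gap $\Delta$ between them and the mixed nodes, and no parametric law for the weights.

In this paper, we ask for which noise laws the root-$n$ rate is attainable in that setting. We take the noise law as known. The answer is a condition on the characteristic functions $\psi$ of the one-dimensional projections of the noise:

$$\int_{\mathbb R}\frac{\log|\psi(\omega)|}{1+\omega^2}\,d\omega>-\infty. \tag{1.2}$$

We prove three results.

1. **Sufficiency.** Under (1.2), a method that we call CAusal Vertex Estimation (CAVE) has error $O_{\mathbb P}(n^{-1/2}+m/n)$ in the presence of $m$ adversarial outliers. The noise may be much larger than the gap, and it needs neither a density nor moments.
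2. **Necessity.** Suppose the noise has independent coordinates with regular densities and three moments. If (1.2) fails, no estimator is root-$n$ consistent with $\sqrt n$ outliers. For Gaussian, logistic and Student noise, this is so even without outliers.
3. **Exact rates.** For regularly decaying characteristic functions, one formula gives the minimax exponent. For example, under Student noise with $\nu$ degrees of freedom and scale $\sigma$, the minimax error is
$$n^{-\gamma+o(1)},\qquad \gamma=\frac1\pi\arccos\Big\{\exp\Big(-\frac{\pi\Delta}{2\sigma\sqrt\nu}\Big)\Big\}. \tag{1.3}$$

Condition (1.2) is classical. Paley and Wiener (1934) showed that it characterizes the Fourier moduli of square-integrable functions supported on a half-line. Krein (1945) and Wiener (1949) used it to decide whether a stationary process can be predicted perfectly from its past. Our filter is the minimum-phase conversion familiar from seismic deconvolution (Robinson, 1967). It applies to VH because, seen from a vertex, all the other nodes lie on one side.

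The closest statistical work concerns Gaussian mixtures. Carpentier et al. (2021) obtained logarithmic minimax rates for the smallest mean when there is no gap. Nguyen et al. (2026) showed that an isolated atom of a compactly supported mixing law is recovered at the rate $n^{-c/\log\log n}$, so the failure of the root-$n$ rate for Gaussian noise is essentially theirs. Qiao et al. (2022) used local Fourier tests to learn mixtures whose components are all separated.

For other noise laws, deconvolution rates are usually divided into ordinary smooth and supersmooth cases (Fan, 1991; see Gugushvili et al., 2011, for atoms). In the ordinary smooth case, smooth linear functionals are estimable at the root-$n$ rate (Butucea and Comte, 2009). The boundary for VH lies elsewhere: (1.2) admits some supersmooth laws, and it allows $\psi$ to have zeros.

Section 2 presents the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

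## 2. The Method

Write $\varphi(\xi)=\mathbb Ee^{\mathrm i\xi'Z_1}$, and $\varphi_u(\omega)=\varphi(\omega u)$ for a unit vector $u$. An adversary who sees the sample may replace up to $m$ observations, and $m=0$ is allowed. Put

$$\varepsilon=n^{-1/2}+m/n .$$

The method uses a lower bound $\rho$ on the fraction of pure nodes at each vertex, a lower bound $\Delta$ on the gap, and a bound $C_0$ on the elongation of $\mathcal S$. These are defined in Section 3.

### 2.1 The causal filter and its interpretation

Fix $u$. Let $Y_i$ be the projection on $u$ of the $i$th observation, and let $\theta_i=u'X_i^*$. An *envelope* is an even function $w:\mathbb R\to[0,1]$ satisfying (1.2), together with a symmetric set $B$ on which $\varphi_u\neq0$, such that

$$w\le C_1|\varphi_u|\ \text{ on }B,\qquad w\le\varepsilon\ \text{ off }B .$$

If $\varphi_u$ satisfies (1.2), we take $w=|\varphi_u|$ and $B=\{\varphi_u\ne0\}$. For $\operatorname{Im}\zeta>0$, define

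$$A(\zeta)=\frac1{(1-\mathrm i\zeta)^3}\exp\Big\{\frac1{\pi\mathrm i}\int\Big(\frac1{s-\zeta}-\frac s{1+s^2}\Big)\log w(s)\,ds\Big\}. \tag{2.1}$$

Using the boundary values of $A$, set

$$a(t)=\frac1{2\pi}\int_{\mathbb R}A(\omega)e^{-\mathrm i\omega t}d\omega,\qquad g(t)=\frac1{2\pi}\int_B\frac{A(\omega)}{\varphi_u(\omega)}e^{-\mathrm i\omega t}d\omega,$$

and let $H_n(t)=n^{-1}\sum_i g(t-Y_i)$.

**Proposition 1.** *The function $a$ is real and Lipschitz. It vanishes on $(-\infty,0]$, but does not vanish identically on $[0,t]$ for any $t>0$. Moreover,*

$$\delta_n:=\sup_t\Big|H_n(t)-\frac1n\sum_{i=1}^na(t-\theta_i)\Big|$$

*satisfies $\mathbb E\delta_n\le C\varepsilon$, where $C$ depends only on $C_1$.*

The filter thus turns the noise into a response $a$ that spreads only to the right. Suppose a fraction $p$ of the $\theta_i$ equal $v$ and the rest are at least $v+\Delta'$. Then $H_n(t)=p\,a(t-v)+O_{\mathbb P}(\varepsilon)$ uniformly over $t\le v+\Delta'$, wherever the mixed nodes are. We therefore choose $(\hat p_u,\hat v_u)\in[\rho,1]\times\mathbb R$ to minimize, to within $\varepsilon$,

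$$\sup_{t\le v+\Delta'}|H_n(t)-p\,a(t-v)|. \tag{2.2}$$

### 2.2 CAVE: a projection algorithm

It remains to find directions in which a given vertex is exposed. Fix $\eta\in(0,1/20)$ and put $\Delta'=(1-2\eta)\Delta$. Let $\eta_1$ be sufficiently small in terms of $(\eta,C_0,r)$, and let $\mathcal U$ be a finite $\eta_1$-net of the unit sphere. Let $b(t)=(1-|t|/\eta_0)_+$ for a constant $0<\eta_0\le\eta_1\Delta$, with Fourier transform $\hat b$. Write $\hat\varphi_u$ for the empirical characteristic function of the projected data.

**Algorithm 1 (CAVE).**

1. For each $u\in\mathcal U$, let $\hat t_u$ be the smallest $t$ at which
$$\hat M_u(t)=\frac1{2\pi}\int_{\{|\varphi_u|\ge\sqrt\varepsilon\}}\hat b(\omega)\frac{\hat\varphi_u(\omega)}{\varphi_u(\omega)}e^{-\mathrm i\omega t}d\omega\ \ge\ \frac\rho2 .$$
2. Choose pilot vertices $\tilde V_1,\dots,\tilde V_K$ minimizing $\max_{u\in\mathcal U}|\min_ku'\tilde V_k-\hat t_u|$.
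3. Let $\tilde d_k$ be the distance from $\tilde V_k$ to the convex hull of the other pilot vertices. Set
$$\mathcal U_k=\{u\in\mathcal U:\ u'(\tilde V_l-\tilde V_k)\ge(1-\eta)\tilde d_k\text{ for all }l\ne k\}.$$
4. Compute $\hat v_u$ from (2.2), and output $\hat V_k=\arg\min_x\sum_{u\in\mathcal U_k}(u'x-\hat v_u)^2$.

If a step is undefined, the output is arbitrary. The algorithm never estimates the weights $\pi_i$ or a number of clusters.

## 3. Theoretical Properties

Fix $K\ge2$, $r\ge K-1$, $\rho\in(0,1/K)$ and $C_0\ge2$. Let $d_k$ be the distance from $V_k$ to the convex hull of the other vertices.

**Assumption 1.** Each vertex has at least $\rho n$ pure nodes, and $\{1-\pi_i(k)\}d_k\ge\Delta$ whenever $\pi_i(k)<1$.

**Assumption 2.** $\operatorname{diam}(\mathcal S)\le C_0\min_kd_k$.

Under Assumption 2, $\{1-\pi_i(k)\}d_k$ lies between $\|X_i^*-V_k\|/C_0$ and $\|X_i^*-V_k\|$. So Assumption 1 consists of the pure-node and separation conditions of Jin et al. (2023), with no clustering or sampling condition on the mixed nodes. The size of the simplex is unrestricted.

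**Definition 1 (Minimax error).** $R_n$ is the infimum of those $h$ for which some estimator satisfies $\mathbb P\{D(\hat V,V)>h\}\le1/4$, for all parameters obeying Assumptions 1 and 2 and all adversaries replacing at most $m$ observations.

### 3.1 The case of a convergent integral

**Theorem 1.** *Fix $\Delta>0$ and a noise law such that $\varphi_u$ satisfies (1.2) for every $u$. If $m=o(n)$, then CAVE satisfies*

$$D(\hat V,V)=O_{\mathbb P}(n^{-1/2}+m/n),$$

*uniformly over Assumptions 1 and 2 and over the adversary.*

**Remark 1.** Every bounded noise qualifies, because a shift turns $\varphi_u$ into the boundary value of a nonzero bounded analytic function on a half-plane. Noise with independent Laplace or gamma coordinates also qualifies, as do stable coordinates of index below one. So does a mixture of 99% centered Gaussian noise and 1% centered Laplace noise, since its characteristic function is bounded below by a multiple of the Laplace one.

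### 3.2 The case of a divergent integral

Call a density on $\mathbb R$ *regular* if it is absolutely continuous with an integrable derivative. Finite Fisher information is sufficient.

**Theorem 2.** *Fix $\Delta>0$.*

*(a) Suppose the noise has independent coordinates with regular densities and finite third moments, and that one coordinate violates (1.2). If $m=\lfloor\sqrt n\rfloor$, then $\sqrt nR_n\to\infty$.*

*(b) Suppose the noise has a positive density $f$, and that for some unit vector $u$ the map $\theta\mapsto f(\cdot-\theta u)$ is real-analytic from $\mathbb R$ to $L^2(1/f)$. Then $\sqrt nR_n\to\infty$ even if $m=0$ and $\operatorname{diam}(\mathcal S)\le9\Delta$.*

Part (b) covers Gaussian, logistic, Cauchy and Student noise. Part (a) does not restrict the way in which the integral diverges. The cause may be fast decay, a spectral gap, or a single very flat zero.

Condition (1.2) is preserved by rescaling and by products. Theorems 1 and 2(a) therefore give the following characterization.

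**Corollary 1.** *Let the noise have independent coordinates with regular densities and finite third moments, and let $m=\lfloor\sqrt n\rfloor$. For every $\Delta>0$, we have $R_n=O(n^{-1/2})$ if and only if every coordinate satisfies (1.2).*

We next identify the rate that replaces $n^{-1/2}$.

**Assumption 3.** The function $\varphi$ has no zeros and is smooth outside a bounded set. There is a continuous $\Psi$ on $[0,\infty)$, with $\Psi(s)/s^\alpha$ positive and nondecreasing on $(0,\infty)$ for some $\alpha>0$, such that as $\|\xi\|\to\infty$,

$$\log|\varphi(\xi)|\sim-\Psi(\|\xi\|),\qquad \log|\partial^j\varphi(\xi)|\le-\{1+o(1)\}\Psi(\|\xi\|)\quad\text{for each multi-index }j.$$

Define

$$I(\Delta,T)=\inf_{y>0}\Big[y\Delta+\frac1\pi\int_{\mathbb R}\frac{y\,\{T-\Psi(|\omega|)\}_+}{y^2+\omega^2}\,d\omega\Big]. \tag{3.1}$$

**Theorem 3.** *Suppose Assumption 3 holds. Let $m\le n^{1-c}$ and $c\le\Delta=\Delta_n\le(\log n)^{1/c}$ for some $c>0$, and put $T=\log(1/\varepsilon)$. Then*

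$$R_n\le\exp[-\{1+o(1)\}I(\Delta,T)] .$$

*CAVE attains this exponent up to a factor $1-O(\eta)$. The bound is an equality in each of the following cases:*

*(i) $m\ge\lfloor\sqrt n\rfloor$;*

*(ii) the noise density satisfies $f(x)\asymp(1+\|x\|)^{-p}$ for some $p$, in which case $m=0$ is allowed.*

By rescaling, a growing gap is equivalent to a shrinking noise level.

**Corollary 2.** *(a) For spherical Student noise with fixed $\nu$ and $\sigma$, a fixed gap $\Delta$, and $0\le m\le\sqrt n$, the minimax error is given by (1.3).*

*(b) Let the noise be $\mathcal N_r(0,\sigma^2I_r)$ and let $m=\lfloor\sqrt n\rfloor$. If $\Delta/\sigma$ is fixed, then*

$$R_n=\sigma\exp\Big[-\{1+o(1)\}\sqrt{\frac{8\Delta}{3\pi\sigma}}\,(\log n)^{3/4}\Big].$$

*If instead $\Delta=x\cdot\frac2\pi\sigma\sqrt{\log n}$ with $x>0$ fixed, then $R_n=\sigma n^{-\gamma+o(1)}$. Here $\gamma=1/2$ for $x\ge1$. For $x<1$,*

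$$\gamma=\frac{\vartheta+x\cot\vartheta}{\pi}<\frac12,\qquad\text{where }\vartheta\in(0,\pi/2)\text{ solves }\vartheta\cot\vartheta=1-x .$$

**Remark 2.** Suppose two equally large Gaussian groups at distance $\Delta$ are split at their midpoint, as $k$-means would split them. Each group mean then has bias $2\sigma\,\mathbb E\{N-\Delta/(2\sigma)\}_+$, where $N$ is standard normal. This is $\sigma n^{-1/2+o(1)}$ or smaller only if $\Delta\ge\{2-o(1)\}\sigma\sqrt{\log n}$. The threshold in Corollary 2(b) is smaller by a factor of $\pi$.

## 4. Discussion

The root-$n$ rate of VALISE comes from its model for the weights: under Gaussian noise, pure nodes and a fixed gap cannot replace that model. Under noise satisfying (1.2), they can.

Our results have three main limits. First, the noise law is known. Some such knowledge is unavoidable, because a uniform law is a mixture of two shifted uniform laws of half its width. Second, outside the analytic case of Theorem 2(b), we prove necessity only with $\sqrt n$ outliers and simplices of unrestricted size. We do not know whether the outliers can always be dispensed with. The lower bound in Theorem 3 also uses large simplices. Third, the results are asymptotic, the constant in Theorem 1 can be large when the gap is small, and we have made no numerical study.

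## Supplementary Materials

Constants $c,C$ do not depend on $n$, $V$ or the weights. Fourier transforms use the kernel $e^{\mathrm i\omega t}$.

### S1. Proof of Proposition 1

The exponential factor in (2.1) is the outer function with boundary modulus $w$. It is analytic and bounded by one, and the logarithm of its modulus is the Poisson integral of $\log w$ (Koosis, 1998). Hence $A$ belongs to the Hardy space $H^2$, and $|A(\omega)|=w(\omega)(1+\omega^2)^{-3/2}$ almost everywhere.

It follows that $a$ is bounded and Lipschitz. By the Paley–Wiener theorem, $a$ vanishes on $(-\infty,0]$ and $A(\zeta)=\int_0^\infty a(t)e^{\mathrm i\zeta t}dt$. It is real because $w$ is even.

If $a$ vanished on $[0,t]$, then $|A(\mathrm iy)|\le Ce^{-ty}$ for $y\ge1$. This is impossible, since dominated convergence gives

$$y^{-1}\log|A(\mathrm iy)|=\frac1\pi\int\frac{\log w(s)}{y^2+s^2}ds+o(1)\to0\qquad(y\to\infty).$$

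Finally, let $\phi_n(\omega)=n^{-1}\sum_ie^{\mathrm i\omega\theta_i}$. For each $\omega$, we have $\mathbb E|\hat\varphi_u-\varphi_u\phi_n|\le n^{-1/2}+2m/n$. The definition of an envelope gives

$$2\pi\delta_n\le\int\big(C_1|\hat\varphi_u-\varphi_u\phi_n|+\varepsilon\big)(1+\omega^2)^{-3/2}d\omega .$$

Taking expectations finishes the proof. ∎

### S2. Proof of Theorem 1

For the function $a$ belonging to a direction $u$, put

$$S_u(h)=\inf_{\rho\le q\le1/\rho}\ \sup_{t\le\Delta'}|a(t)-q\,a(t-h)|,\qquad h\ge0 .$$

**Lemma 1.** *Suppose $\varepsilon\to0$ and each $\varphi_u$ is nonzero almost everywhere. With probability tending to one, the output can be labeled so that the errors $h_u=|\hat v_u-u'V_k|$, for $u\in\mathcal U_k$, satisfy*

$$S_u(h_u)\le(2\delta_n+\varepsilon)/\rho,\qquad\|\hat V_k-V_k\|\le C\max_{u\in\mathcal U_k}h_u .$$

*Proof.* Let $M_u(t)=n^{-1}\sum_ib(t-\theta_i)$ and $v_u=\min_ku'V_k$. Since $\hat b$ is integrable, the argument of S1 gives

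$$\sup_t|\hat M_u-M_u|\le O_{\mathbb P}(\sqrt\varepsilon)+\int_{\{|\varphi_u|<\sqrt\varepsilon\}}|\hat b|=o_{\mathbb P}(1).$$

Now $M_u=0$ on $(-\infty,v_u-\eta_0]$, and $M_u(v_u)\ge\rho$. So, with probability tending to one, $|\hat t_u-v_u|\le\eta_0$ for all $u\in\mathcal U$. We work on this event.

By Step 2, $|\min_ku'\tilde V_k-v_u|\le2\eta_0$ on $\mathcal U$. Let $d_H$ be the Hausdorff distance between $\mathcal S$ and the convex hull of the pilot vertices. The Lipschitz property of support functions gives $d_H\le2\eta_0+\eta_1\{2\operatorname{diam}(\mathcal S)+d_H\}$. Since $\Delta\le\operatorname{diam}(\mathcal S)$, we get $d_H\le8\eta_1\operatorname{diam}(\mathcal S)$.

Let $u_k$ be the unit vector from $V_k$ towards the nearest point of the opposite face. Then $u_k'(V_l-V_k)\ge d_k$ for $l\ne k$. Hence $\|x-V_k\|\le C_0u_k'(x-V_k)$ for all $x\in\mathcal S$. The pilot vertex minimizing $u_k'x$ lies within $d_H$ of some $x\in\mathcal S$ with $u_k'(x-V_k)\le2d_H$. It is therefore within $(2C_0+1)d_H$ of $V_k$.

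For small $\eta_1$, this matches the pilot vertices one-to-one with the true ones, and it has two further consequences.

- The set $\mathcal U_k$ contains all net points within $\eta/(4C_0)$ of $u_k$, so it spans $\mathbb R^r$. Since $\mathcal U$ has finitely many subsets, the second inequality of the lemma follows.
- Every $u\in\mathcal U_k$ satisfies $u'(V_l-V_k)\ge(1-2\eta)d_k$ for $l\ne k$. By Assumption 1, $\theta_i\ge u'V_k+\Delta'$ whenever $\pi_i(k)<1$.

Thus (2.2) is at most $\delta_n$ at the true pair $(p,u'V_k)$, and at most $\delta_n+\varepsilon$ at $(\hat p_u,\hat v_u)$. The two fitted curves differ by at most $2\delta_n+\varepsilon$ for $t\le\min(\hat v_u,u'V_k)+\Delta'$. Dividing by the weight attached to the smaller location gives the first inequality. ∎

In Theorem 1 the functions $a$ do not depend on $n$, and there are finitely many of them. By Lemma 1 and Proposition 1, it suffices to prove $S_u(h)\ge c\min(h,1)$.

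Fix $q$. Let $d=a-q\,a(\cdot-h)$, $s=\sup_{t\le\Delta'}|d(t)|$ and $a_*=\sup_{t\le\Delta'}|a(t)|>0$. If $h\ge1$, then $d=a$ on $[0,\min(1,\Delta')]$, so $s\ge c$.

Now let $0<h<1$. We may assume $s\le h$. As $a$ is Lipschitz, $|1-q|a_*\le s+Ch$, so $q\le1+Ch$. The identity $a(t)=\sum_{0\le j\le\Delta'/h}q^jd(t-jh)$ holds for $t\le\Delta'$. It gives

$$a_*\le(1+\Delta'/h)e^{C\Delta'}s ,$$

and hence $s\ge ch$. ∎

### S3. A duality lemma

Both lower bounds use two-point testing and convex duality, in the manner of Donoho and Liu (1991). The use of outliers to hide a small total variation distance is also standard (Chen, Gao and Ren, 2018).

Let $f$ be the noise density, fix a unit vector $u$, and write $f_\theta=f(\cdot-\theta u)$. We use either of two norms, each with its own tolerance:

$$\|k\|_\circ=\int|k|,\quad\varepsilon_\circ=\frac{m+1}n;\qquad\text{or}\qquad\|k\|_\circ=\Big(\int\frac{k^2}f\Big)^{1/2},\quad\varepsilon_\circ=n^{-1/2}.$$

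In the second case we assume that $\theta\mapsto f_\theta$ is continuous in the norm.

**Lemma 2.** *Let $J=[\Delta,\infty)$ or $J=[\Delta,2\Delta]$. There is $c>0$ such that the following holds for all large $n$. If $2R_n<h\le\Delta/10$, there is a linear functional $\ell$ of norm at most one for which $G(\theta)=\ell(f_\theta)$ satisfies*

$$G(-h)-G(0)=c\,\varepsilon_\circ,\qquad\sup_J|G|\le\varepsilon_\circ .$$

*When $J=[\Delta,2\Delta]$, this remains true with $R_n$ computed over simplices of diameter at most $9\Delta$.*

*Proof.* Fix $\rho'\in(\rho,1/K)$ and put $p_0=1-K\rho'$. Let $\nu$ be a signed measure of total variation at most $p_0$, supported on a bounded interval $[\Delta,L]\subset J$. Define

$$k_\nu=\rho'(f_{-h}-f_0)-\int f_\theta\,\nu(d\theta).$$

We claim that $\|k_\nu\|_\circ\ge c\varepsilon_\circ$ for a small constant $c\le p_0$. Suppose not.

Let $V$ be a regular simplex with $V_1=0$, whose altitude from $V_1$ has direction $u$ and length $3L$. Obtain $V'$ by moving $V_1$ to $-hu$. Both simplices satisfy Assumption 2 and have diameter at most $4.5L$.

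Draw the $X_i^*$ independently from one of two laws. The first puts mass $\rho'$ on each vertex of $V$, puts $\nu^+$ on the points $\theta u$, and puts the remaining mass on $V_2$. The second is defined likewise from $V'$ and $\nu^-$. Under both laws, the gap condition holds, and the pure-node condition holds with probability tending to one, uniformly in $\nu$.

The two densities of $X_i$ differ by $k_\nu+\nu(J)f(\cdot-V_2)$, and $|\nu(J)|=|\int k_\nu|\le\|k_\nu\|_\circ$.

- For the first norm, their total variation distance is at most $c(m+1)/n$. A maximal coupling turns one sample into the other. By Markov's inequality, it needs more than $m$ replacements with probability at most $c$.
- For the second norm, the first density dominates both $\rho'f$ and $\rho'f(\cdot-V_2)$. So the $\chi^2$ divergence for one observation is at most $4c^2/(\rho'n)$.

In either case, for small $c$, the laws of the observed samples can be brought within total variation $1/4$. But $D(V,V')=h>2R_n$, so some test between them has total error at most $1/2+o(1)$. This contradiction proves the claim.

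The $k_\nu$ form a convex set. By the Hahn–Banach theorem, some $\ell$ of norm one has $\ell(k_\nu)\ge c\varepsilon_\circ$ for all $\nu$. That is,

$$\rho'\{G(-h)-G(0)\}\ge c\varepsilon_\circ+p_0\sup_J|G| .$$

Now scale $\ell$ down until $G(-h)-G(0)=c\varepsilon_\circ$. ∎

### S4. Proof of Theorem 2

For square-integrable $g$, the next lemma is the Paley–Wiener theorem. The difficulty is that our $g$ is only bounded, so the transform of $G$ need not lie in a Hardy space. Related results for shift-invariant spaces on the circle are due to Makarov (1982) and Abakumov et al. (2017).

**Lemma 3.** *Let $W$ be a real random variable with $\mathbb E|W|^3<\infty$ and characteristic function $\psi$, and let $g$ be bounded. Suppose $G(\theta)=\mathbb Eg(\theta+W)$ is continuous, vanishes on $[\Delta,\infty)$, and is not identically zero. Then $\psi$ satisfies (1.2).*

*Proof.* Translating $g$, assume $\Delta=0$. Put $\varpi(\omega)=(1+\omega^2)^{-1}$. The function

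$$F(\zeta)=\int_{-\infty}^0G(\theta)e^{-\mathrm i\zeta\theta}d\theta$$

is analytic in the upper half-plane, is not identically zero, and satisfies $|F(\omega+\mathrm iy)|\le C/y$. Let $U=\log|F|$.

Choose $\zeta_0$ with $\operatorname{Im}\zeta_0\ge2$ and $F(\zeta_0)\ne0$. For $0<y<1$, $U(\zeta_0)$ is at most the Poisson integral of $U$ over the line at height $y$, and the kernel is comparable to $\varpi$. Together with the upper bound on $U$, this gives $\int|U(\omega+\mathrm iy)|\varpi\,d\omega\le C\log(2/y)$. Hence

$$\int_0^1\!\!\int|U(\omega+\mathrm iy)|\,\varpi(\omega)\,d\omega\,dy<\infty. \tag{S.1}$$

*Step 1: $F$ is small above the points where $\psi$ is flat.* Let $\chi$ be smooth, equal to $e^t$ for $t\le0$ and to zero for $t\ge1$. Since $G$ vanishes on $[0,\infty)$,

$$F(\omega+\mathrm iy)=\int G(\theta)\chi(y\theta)e^{-\mathrm i\omega\theta}d\theta=\int g(x)e^{-\mathrm i\omega x}\,\mathbb E\big[e^{\mathrm i\omega W}\chi(yx-yW)\big]dx .$$

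Taylor's formula gives $\|\chi(\cdot-s)-\chi+s\chi'\|_1\le Cs^2$. Therefore

$$|F(\omega+\mathrm iy)|\le C\{|\psi(\omega)|/y+|\psi'(\omega)|+y\}. \tag{S.2}$$

Put $N=|\psi|+|\psi'|+|\psi''|$ and

$$\beta(\omega)=\min_{s\in\mathbb R}\big[\min\{1/4,N(s)^{2/3}\}+(\omega-s)^2\big].$$

The function $\beta$ is 1-Lipschitz, $\beta(\omega)-\omega^2$ is concave, and $\beta\le\min(1/4,N^{2/3})$.

Suppose $\beta(\omega)\le y\le1$. Then some $s$ has $|\omega-s|\le\sqrt y$ and $N(s)\le Cy^{3/2}$. Because $\psi'''$ is bounded, $|\psi(\omega)|\le Cy^{3/2}$ and $|\psi'(\omega)|\le Cy$. By (S.2), after multiplying $F$ by a constant,

$$U(\omega+\mathrm iy)\le\tfrac12\log y\le0\qquad\text{whenever }y>0\text{ and }\beta(\omega)\le y\le1. \tag{S.3}$$

*Step 2: $\log\beta$ is integrable against $\varpi$.* For small $\delta>0$, mollify $\beta$ at scale $\delta$ and add $\delta$. This gives a smooth $\beta_\delta$ with

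$$\max(\beta,\delta)\le\beta_\delta\le\beta+2\delta,\qquad|\beta_\delta'|\le1,\qquad\beta_\delta''\le2 .$$

Let $\Gamma$ be smooth and zero on $(-\infty,0]$, with $\Gamma''$ a probability density on $[0,\delta]$. Let $\chi_1:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and supported on $[-1,1]$. Define

$$Q(\omega,y)=\Gamma\{y-\beta_\delta(\omega)\}\,q(\omega,y),\qquad q(\omega,y)=\chi_1(y)\chi_1(\delta\omega)\varpi(\omega).$$

The function $Q$ is smooth and nonnegative, with compact support in the region of (S.3). Also, $q$ and its derivatives of order at most two are bounded by $C\varpi$, uniformly in $\delta$. So on the support of $Q$,

$$\nabla^2Q=\Gamma''(1+\beta_\delta'^2)q-\Gamma'\beta_\delta''q+2\Gamma'\,\nabla(y-\beta_\delta)\cdot\nabla q+\Gamma\nabla^2q\ \ge\ \Gamma''q-C\varpi .$$

Since $U$ is subharmonic, $\iint U\nabla^2Q\ge0$. Since $U\le0$ on the support of $Q$, (S.1) now gives $\iint(-U)\Gamma''q\le C$.

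Where $\Gamma''\ne0$, we have $y\le\beta+3\delta\le1/2$. Thus (S.3) implies

$$\int\log\frac1{\beta(\omega)+3\delta}\ \chi_1(\delta\omega)\varpi(\omega)\,d\omega\le C .$$

By Fatou's lemma, $\int\log(1/\beta)\,\varpi<\infty$. Hence $\int\log^+(1/N)\,\varpi<\infty$.

*Step 3: from $N$ to $\psi$.* Let $\mathsf m$ be the measure with density $\varpi$. Let $k$ be $\psi$ or $\psi'$, so that $k''$ is bounded. For $0<\lambda<1$, we claim that

$$\mathsf m\{|k|\le\lambda,\ |k'|>\lambda^{1/3}\}\le C\lambda^{1/3}. \tag{S.4}$$

To see this, cut $\mathbb R$ into intervals of length $c\lambda^{1/3}$. Suppose an interval contains a point where $|k'|>\lambda^{1/3}$. On that interval, the real part of some unimodular multiple of $k$ has slope at least $\lambda^{1/3}/2$. So $|k|\le\lambda$ on a subset of length at most $4\lambda^{2/3}$. Since $\varpi$ varies by a bounded factor on each interval, (S.4) follows.

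Apply (S.4) to $\psi$ at level $\lambda$, and to $\psi'$ at level $\lambda^{1/3}$. We obtain

$$\mathsf m\{|\psi|\le\lambda\}\le\mathsf m\{N\le3\lambda^{1/9}\}+C\lambda^{1/9}.$$

Integrating against $d\lambda/\lambda$ over $(0,1)$ and using Step 2 proves (1.2). ∎

*Proof of Theorem 2(a).* Suppose $2R_n<h=M/\sqrt n$ along a subsequence, for a constant $M$. Let $W$ be the coordinate violating (1.2), with density $f_W$, and let $u$ be its axis.

Apply Lemma 2 with the $L^1$ norm and $J=[\Delta,\infty)$. Integrating out the other coordinates gives $G_n(\theta)=\mathbb Eg_n(\theta+W)$ with $|g_n|\le1$. We have $\sup_J|G_n|\to0$. By the mean value theorem, $|G_n'(\theta_n)|\ge c/M$ for some $\theta_n\to0$.

Pass to a weak-star limit $g$ of the $g_n$. Since $f_W'\in L^1$, the $G_n'$ are equicontinuous, and both $G_n$ and $G_n'$ converge pointwise. The limit $G(\theta)=\mathbb Eg(\theta+W)$ vanishes on $[\Delta,\infty)$ and has $G'(0)\ne0$. This contradicts Lemma 3. ∎

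*Proof of Theorem 2(b).* Argue in the same way with the second norm, $J=[\Delta,2\Delta]$, and a weak limit of the functionals. The limit $G$ is real-analytic, vanishes on $J$, and has $G'(0)\ne0$. This is impossible. ∎

### S5. Proof of Theorem 3

In this section, $\lesssim$ hides factors bounded by a fixed power of $T\asymp\log n$. Define $\Omega$ by $\Psi(\Omega)=T$, so that $\Omega\lesssim1$. We have

$$\{T-\Psi(|\omega|)\}_+=\int_0^\Omega1\{|\omega|<s\}\,d\Psi(s).$$

On the line at height $y$, the Poisson integral of this function is therefore largest at $\omega=0$. Denote its value there by $P(y)$. Then

$$P(y)=\frac2\pi\int_0^\Omega\arctan\frac sy\,d\Psi(s),\qquad\tau(y):=-P'(y)=\frac2\pi\int_0^\Omega\frac{s\,d\Psi(s)}{s^2+y^2}. \tag{S.5}$$

The function $\tau$ decreases, $y^2\tau(y)$ increases, and $\tau(y)\le T/(\pi y)$.

Write $I(\Delta)=I(\Delta,T)=\inf_y\{y\Delta+P(y)\}$. Since $P(y)\ge cT\min(1,1/y)$, we have

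$$I(\Delta)\ge c\sqrt T,\qquad I(\Delta)\le I(\lambda\Delta)\le\lambda I(\Delta)\quad(\lambda\ge1). \tag{S.6}$$

In particular, powers of $T$ and factors $e^{O(\log^2T)}$ do not affect the conclusion.

**Upper bound.** Let $\Psi_+(s)=\Psi\{(1+\eta)s\}$. Assumption 3 gives $e^{-\Psi_+(|\omega|)}\le C|\varphi_u(\omega)|$. So

$$w(\omega)=\max\{e^{-\Psi_+(|\omega|)},\varepsilon\},\qquad B=\{\omega:\Psi_+(|\omega|)\le T\}$$

is an envelope, and we run CAVE with it. Replacing $\Psi$ by $\Psi_+$ in (3.1) amounts to dividing $\Delta$ by $1+\eta$. By (S.6), at the cost of a factor $1-O(\eta)$ in the exponent, we may write $\Psi$ and $\Delta$ for $\Psi_+$ and $\Delta'$.

Fix $h>0$ and $q\in[\rho,1/\rho]$. Put

$$d=a-q\,a(\cdot-h),\qquad s=\sup_{t\le\Delta}|d(t)|,\qquad\kappa=\varepsilon\{|1-q|+\min(h,1)\}.$$

The transform of $d$ is $A(\zeta)(1-qe^{\mathrm ih\zeta})$. At height $y$, we have $|A(\zeta)|\le\varepsilon e^{P(y)}|1-\mathrm i\zeta|^{-3}$, with equality on the imaginary axis. So, for every $y>0$,

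$$|d(t)|\le C\kappa\,e^{yt+P(y)},\qquad\int_0^\infty d(t)e^{-yt}dt=\frac{\varepsilon e^{P(y)}(1-qe^{-hy})}{(1+y)^3}. \tag{S.7}$$

The first bound comes from Fourier inversion along the line at height $y$.

Let $y_0$ be the smallest $y\ge(\log T)^2/\Delta$ with $\tau(y)\le(1-\eta)\Delta$. Both $y_0$ and $1/y_0$ are $\lesssim1$. Put $y_j=(1+j\eta)y_0$ and $z=\max_{j=1,2}|1-qe^{-hy_j}|$.

If $z\le1/2$, then $|\log q-hy_j|\le2z$ for $j=1,2$, which gives $h\lesssim z$ and $|1-q|\lesssim z$. Thus $\kappa\lesssim\varepsilon z$, and this is trivially true when $z>1/2$. So, for one choice of $y\in\{y_1,y_2\}$,

$$\int_0^\infty|d(t)|e^{-yt}dt\gtrsim\kappa e^{P(y)}. \tag{S.8}$$

We have $P(y_0)-P(y)\le(y-y_0)(1-\eta)\Delta$. The pointwise bound in (S.7), used at $y_0$, therefore gives

$$\int_\Delta^\infty|d(t)|e^{-yt}dt\lesssim\kappa e^{P(y_0)-(y-y_0)\Delta}\le\kappa e^{P(y)-\eta^2\log^2T}.$$

This is negligible in (S.8). There are now two cases.

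*Case 1: $y_0=(\log T)^2/\Delta$.* Then $s\gtrsim\kappa e^{P(y)}\ge\kappa e^{I(\Delta)-2\log^2T}$.

*Case 2: $\tau(y_0)=(1-\eta)\Delta$.* Put $\Delta_1=(1-\eta)\tau(y_3)$. Since $y^2\tau(y)$ increases, $\Delta_1\ge(1-8\eta)\Delta$. The pointwise bound at $y_3$ gives

$$\int_0^{\Delta_1}|d(t)|e^{-yt}dt\lesssim\kappa e^{P(y_3)+(y_3-y)\Delta_1}\le\kappa e^{P(y)-\eta(y_3-y)\tau(y_3)}\le\kappa e^{P(y)-c\log^2T}.$$

This is also negligible, so (S.8) holds for the integral over $[\Delta_1,\Delta]$ alone. Hence $s\gtrsim\kappa e^{y\Delta_1+P(y)}\ge\kappa e^{(1-8\eta)I(\Delta)}$.

In both cases, $S_u(h)\ge\varepsilon\min(h,1)e^{(1-9\eta)I(\Delta)}$ for large $n$. Lemma 1 and Proposition 1 give $D(\hat V,V)=O_{\mathbb P}(e^{-(1-9\eta)I(\Delta)})$. Since $\eta$ is arbitrary, the upper bound follows.

**Lower bound.** Let $u$ be the first coordinate axis. Use the $L^1$ norm if $m\ge\lfloor\sqrt n\rfloor$, and the second norm otherwise. Then $\varepsilon_\circ\asymp\varepsilon$. Under (i) or (ii), the chosen norm satisfies

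$$\|k(\cdot-x)\|_\circ\le C(1+\|x\|)^C\|k\|_\circ,\qquad\|k\|_\circ+\|k*f\|_\circ\le C\sum_{|j|\le C}\|\partial^j\hat k\|_2. \tag{S.9}$$

The second inequality follows from the first, the Cauchy–Schwarz inequality and Plancherel's theorem.

Split $f=\chi*f+f^{\rm hi}$, where $\hat\chi$ is smooth, compactly supported and equal to one on a large ball. The transform of $f^{\rm hi}$ is the smooth function $(1-\hat\chi)\varphi$. Measures on $\mathbb R$ act by convolution in the first coordinate.

*Step 1: a causal measure that nearly annihilates $f$.* Let $\lambda$ be the convolution of $[T-\Psi\{(1-\eta)|\omega|\}]_+$ with a fixed smooth, even probability density on $[-1,1]$. Put

$$k_0(t)=\frac{1\{t>0\}}\pi\int\lambda(\omega)e^{-\mathrm i\omega t}d\omega,\qquad\Lambda(\zeta)=\int_0^\infty k_0(t)e^{\mathrm i\zeta t}dt .$$

Then $|k_0(t)|\lesssim(1+t)^{-j}$ for each $j$. So $\Lambda$ and each of its derivatives are $\lesssim1$ in $L^2$ and in $L^\infty$, on every line of height $y\ge0$. The real part of $\Lambda$ is the Poisson integral of $\lambda$, so

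$$0\le\operatorname{Re}\Lambda(\omega+\mathrm iy)\le P\{(1-\eta)y\},\qquad\operatorname{Re}\Lambda(\omega)\ge T-\Psi\{(1-\eta)(|\omega|+1)\}. \tag{S.10}$$

Let $\mu_\pm=\sum_{j\ge0}(\pm k_0)^{*j}/j!$. These are real measures on $[0,\infty)$, with finite absolute moments of all orders and with transforms $e^{\pm\Lambda}$. In particular, $\mu_+*\mu_-=\delta_0$.

On the real line, $|e^{-\Lambda}-1|\le|\Lambda|$ and $|(e^{-\Lambda})'|\le|\Lambda'|$. Therefore $\|\mu_-\|_{\rm TV}\lesssim1$.

By (S.10) and Assumption 3, each derivative of $e^{-\Lambda(\xi_1)}\hat\chi(\xi)$ and of $e^{-\Lambda(\xi_1)}\{1-\hat\chi(\xi)\}\varphi(\xi)$ is $\lesssim\varepsilon(1+\|\xi\|)^{-r}$. So (S.9) gives

$$\|\mu_-*f\|_\circ\lesssim\varepsilon. \tag{S.11}$$

*Step 2: extrapolation across the gap.* Let $\Delta_2=(1+\eta)\Delta$, and let $\mu$ be the restriction of $\mu_+$ to $[0,\Delta_2)$. Apply Plancherel's theorem at height $y$ to $e^\Lambda-1$, using $|e^\Lambda-1|\le|\Lambda|e^{\operatorname{Re}\Lambda}$. With the Cauchy–Schwarz inequality on $[0,\Delta_2)$, this gives

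$$\|\mu\|_{\rm TV}\lesssim\inf_{y>0}e^{y\Delta_2+P\{(1-\eta)y\}}\le\mathcal M:=e^{(1+3\eta)I(\Delta)}.$$

Moreover, $\mu*\mu_-=\delta_0+\nu$, where $\nu=-(\mu_+-\mu)*\mu_-$ is supported on $[\Delta_2,\infty)$. Since $\nu=\mu*\mu_--\delta_0$, we have $\|\nu\|_{\rm TV}\lesssim\mathcal M$.

Let $h_0=\min(1,\eta\Delta)$. If $2R_n\ge h_0$, there is nothing to prove. Otherwise take any $h\in(2R_n,h_0]$, and let $G$ be given by Lemma 2 with $J=[\Delta,\infty)$. For $-h_0\le\theta\le0$,

$$G(\theta)=\int G(\theta+t)\,(\mu*\mu_-)(dt)-\int G(\theta+t)\,\nu(dt).$$

The first term is $\lesssim\varepsilon\mathcal M$, by (S.9), (S.11) and $\Delta_2\lesssim1$. The second is also $\lesssim\varepsilon\mathcal M$, because $\theta+t\in J$ on the support of $\nu$. Thus $|G|\lesssim\varepsilon\mathcal M$ on $[-h_0,0]$.

*Step 3: the derivative.* The splitting of $f$, (S.9) and the bound $\Psi(s)\ge cs^\alpha$ for $s\ge1$ give $\|\partial_1^jf\|_\circ\le(Cj)^{Cj}$. Hence $|G^{(j)}|\le(Cj)^{Cj}$ on $[-1,0]$ for all $j\ge1$.

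Consider any subinterval of $[-h_0,0]$ of length $T^{-C'}$, with $C'$ large. On it, the Taylor polynomial of $G$ of degree $\lceil T\rceil$ and its derivative approximate $G$ and $G'$ to within $\varepsilon$. Markov's polynomial inequality states that $\sup|Q'|\le2j^2L^{-1}\sup|Q|$ for a polynomial $Q$ of degree $j$ on an interval of length $L$. It follows that $|G'|\lesssim\varepsilon\mathcal M$ on $[-h_0,0]$.

Consequently,

$$c\varepsilon_\circ=G(-h)-G(0)\lesssim h\varepsilon\mathcal M .$$

So $R_n\gtrsim e^{-(1+3\eta)I(\Delta)}$. Letting $\eta\downarrow0$ completes the proof. ∎

### S6. Proof of Corollary 2

Rescale so that $\sigma=1$. In both parts, $T=\frac12\log n+O(1)$. The objective $y\Delta+P(y)$ is convex. It is minimized where $\tau(y)=\Delta$ if such a point exists, and its infimum is $T$ otherwise.

(a) The Student characteristic function is proportional to $z^{\nu/2}K_{\nu/2}(z)$ at $z=\sqrt\nu\|\xi\|$, where $K_{\nu/2}$ is the modified Bessel function. So Assumption 3 holds with $\Psi(s)=\sqrt\nu\,s$, and case (ii) of Theorem 3 applies. From (S.5),

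$$\tau(y)=\frac{\sqrt\nu}\pi\log\Big(1+\frac{\Omega^2}{y^2}\Big),\qquad y\tau(y)+P(y)=\frac{2T}\pi\arctan\frac\Omega y .$$

Solving $\tau(y)=\Delta$ gives $I=(2T/\pi)\arccos\{e^{-\pi\Delta/(2\sqrt\nu)}\}$, which yields (1.3).

(b) Here $\Psi(s)=s^2/2$ and $\Omega^2=2T\sim\log n$. With $y=\Omega\cot\vartheta$, (S.5) gives

$$\tau(y)=\frac{2\Omega}\pi(1-\vartheta\cot\vartheta),\qquad y\tau(y)+P(y)=\frac{\Omega^2}\pi\big\{\vartheta+(1-\vartheta\cot\vartheta)\cot\vartheta\big\}.$$

Since $\tau(0+)=2\Omega/\pi$, we have $I=T$ exactly when $\Delta\ge2\Omega/\pi$. The formula for $\gamma$ follows.

For fixed $\Delta$, we have $\vartheta\to0$, with $\vartheta^2/3\sim\pi\Delta/(2\Omega)$. Then $I\sim4\Omega^2\vartheta/(3\pi)\sim\sqrt{8\Delta/(3\pi)}\,\Omega^{3/2}$. ∎

## References

Abakumov, E., O. El-Fallah, K. Kellay, and T. Ransford (2017). Cyclicity in the harmonic Dirichlet space. In *Harmonic Analysis, Function Theory, Operator Theory, and Their Applications*. Theta.

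Araújo, M. C. U., et al. (2001). The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. *Chemometrics and Intelligent Laboratory Systems 57*, 65–73.

Bioucas-Dias, J. M., et al. (2012). Hyperspectral unmixing overview: Geometrical, statistical, and sparse regression-based approaches. *IEEE Journal of Selected Topics in Applied Earth Observations and Remote Sensing 5*, 354–379.

Butucea, C. and F. Comte (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli 15*, 69–98.

Carpentier, A., S. Delattre, E. Roquain, and N. Verzelen (2021). Estimating minimum effect with outlier selection. *Annals of Statistics 49*, 272–294.

Chen, D., Z. T. Ke, and S. Zhang (preprint). VALISE: A robust vertex hunting algorithm. *Statistica Sinica*, doi:10.5705/ss.202023.0159.

Chen, M., C. Gao, and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics 46*, 1932–1960.

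Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics 19*, 633–667.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics 19*, 1257–1272.

Gugushvili, S., B. van Es, and P. Spreij (2011). Deconvolution for an atomic distribution: Rates of convergence. *Journal of Nonparametric Statistics 23*. arXiv:1007.1906.

Jin, J., Z. T. Ke, and S. Luo (2023). Mixed membership estimation for social networks. *Journal of Econometrics*. arXiv:1708.07852.

Jin, J., Z. T. Ke, G. Moryoussef, J. Tang, and J. Wang (2024). Improved algorithm and bounds for successive projection. In *International Conference on Learning Representations*. arXiv:2403.11013.

Ke, Z. T. and M. Wang (2022). Using SVD for topic modeling. *Journal of the American Statistical Association*.

Koosis, P. (1998). *Introduction to $H_p$ Spaces* (2nd ed.). Cambridge University Press.

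Krein, M. G. (1945). On a problem of extrapolation of A. N. Kolmogorov. *Doklady Akademii Nauk SSSR 46*.

Makarov, N. G. (1982). Invariant subspaces of the space $C^\infty$. *Matematicheskii Sbornik 119*.

Nguyen, T., D. Le, N. Bariletto, and N. Ho (2026). Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates. arXiv:2612.13478.

Paley, R. E. A. C. and N. Wiener (1934). *Fourier Transforms in the Complex Domain*. American Mathematical Society.

Qiao, M., G. Guruganesh, A. S. Rawat, A. Dubey, and M. Zaheer (2022). A Fourier approach to mixture learning. arXiv:2210.02415.

Robinson, E. A. (1967). Predictive decomposition of time series with application to seismic exploration. *Geophysics 32*, 418–484.

Wiener, N. (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press.
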